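# Differential Privacy with Hard Bounds: Tapered Gaussian Mechanisms and Asymptotically Optimal Controllers for Fading-Memory Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawano and Cao showed that the Gaussian mechanism of a linear system is $(\varepsilon,\delta)$-differentially private, for data within Euclidean distance $c$, if the maximum eigenvalue of an input observability Gramian is small enough. However, Gaussian noise is unbounded and cannot respect hard constraints. First, we show that a weaker condition on the same Gramian gives the same privacy with *bounded* noise of no larger covariance. We also give a recursive generator of input noise whose discounted energy is bounded for all time. Next, we consider nonlinear fading-memory plants on compact sets, whose private input is measured and ranges over a convex set. We let $\delta\to0$ with $\varepsilon$ and $c\ln(1/\delta)$ fixed, and determine the least ultimate peak cost over *all* randomized causal private controllers. It is the value of a deterministic robust control problem with measurement errors of $\ell_2$-norm $2c\ln(1/\delta)/\varepsilon$. In particular, the least ultimate error of a causal private release of a scalar output of a stable linear system $G$ is $(2+o(1))c\|G\|_{H_2}\ln(1/\delta)/\varepsilon$.

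## I. Introduction

Networked control systems publish signals from which the behavior of their users can be inferred. Differential privacy [2] limits such inference by randomization, and it was brought to dynamical systems in [3]. Kawano and Cao [1, Theorem 2.6] proved that Gaussian output noise, possibly correlated, protects the initial state and input of a linear system under an eigenvalue condition on a weighted input observability Gramian. They used this condition for controller design, and they raised the problem of designing the controller and the noise together.

Physical systems have hard limits on voltages, actuators and storage, and persistent Gaussian noise eventually violates them. Clipping the published signal around its true value is not a valid post-processing, because the true value is private. Truncating the noise and using a union bound gives an amplitude that grows with the horizon.

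We address this difficulty in two steps. First, we multiply the Gaussian density by a taper that vanishes outside a box. Theorem 2.4 shows that this preserves privacy whenever the exact condition for Gaussian noise holds strictly, which the condition of [1] implies. The result is non-asymptotic and allows every covariance matrix. Under the condition of [1], the size of the box in standard deviations depends only on $\varepsilon$, $\delta$ and the maximum eigenvalue of the noise correlation matrix. Theorem 2.6 gives an input noise of a similar kind, generated online with one scalar of memory.

Next, we optimize the controller and the noise together, for nonlinear fading-memory plants on compact sets with a measured private input in a convex set. Theorem 3.2 shows that, as $\delta\to0$, privacy costs exactly as much in peak performance as robustness against measurement errors of norm $2c\ln(1/\delta)/\varepsilon$. The optimum is approached by our noise generator, which does not use the plant model, followed by a deterministic robust controller.

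Several earlier works are related to ours. The exact privacy condition for Gaussian noise is due to Balle and Wang [4]. Gaussian noise has been optimized for dynamical systems in, e.g., [5], [6], and its mean-square optimality in high dimension is studied in [7]. These works give no hard bounds. Truncated Laplace noise [8] protects one scalar with amplitude $(1+o(1))c\ln(1/\delta)/\varepsilon$, and it has been extended to signals under $\ell_1$ adjacency [9]. Dagan and Kur [10] construct bounded noise under $\ell_\infty$ sensitivity. When applied to $\ell_2$ adjacency, the amplitudes in [9], [10] grow with the horizon.

The closest precedent for our taper is the product cosine-squared density used in discrepancy theory [11], [12]. Its dimension-free stability under shifts [12, Lemma 2.4] amounts to $(0,\delta)$-privacy with amplitude $O(c/\delta)$. The relation between privacy and robustness is known in static estimation [13], [14]. Theorem 3.2 is a causal, infinite-horizon counterpart with an exact constant. The Appendix uses a classical pairing argument from bin packing [15].

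Section II constructs the bounded noises, and Section III treats controller design. Section IV gives examples, and Section V concludes.

**Notations:** The Euclidean norm of a vector or a sequence is $|\cdot|$, and $s_+:=\max\{s,0\}$. The standard Gaussian density in any dimension is $\varphi$, and $\partial_h$ is the derivative along $h$. As in [1], $\mathsf Q(s):=\int_s^\infty\varphi$ and
$$\mathsf R(\varepsilon,\delta):=\frac{\mathsf Q^{-1}(\delta)+\sqrt{\mathsf Q^{-1}(\delta)^2+2\varepsilon}}{2\varepsilon}.$$
Throughout, $\varepsilon>0$, $0<\delta<1/2$ and $L:=\ln(1/\delta)$. Asymptotic notation refers to $\delta\to0$ with $\varepsilon$ fixed.

## II. Differential Privacy Analysis

In this section, we first bound the output noise of a Gaussian mechanism, and then construct an input noise for an infinite horizon. Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^q$. Stacking the signals over $0,\dots,t$ gives $Y_t=O_tx_0+N_tU_t$. Here $O_t$ is the observability matrix and $N_t$ is the block Toeplitz matrix of Markov parameters. The private data are $[x_0;U_t]$.

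**Definition 2.1.** A randomized map $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private for* $\mathrm{Adj}_2^c$ if
$$\mathbb P(\mathcal M(z)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(z')\in S)+\delta\tag{2}$$
for all Borel sets $S$ and all data with $|z-z'|\le c$. ◁

### A. Differential Privacy With Bounded Output Noise

For $\Sigma\succ0$, let $\mathcal O_{\Sigma,t}:=[O_t\ N_t]^\top\Sigma^{-1}[O_t\ N_t]$. By [1, Theorem 2.6], the mechanism $Y_t+W_t$ with $W_t\sim\mathcal N(0,\Sigma)$ is private if
$$c\lambda_{\max}^{1/2}(\mathcal O_{\Sigma,t})\le\mu_0:=1/\mathsf R(\varepsilon,\delta).\tag{3}$$
For $\mu>0$ and $a\in\mathbb R$, define
$$\Delta(\mu,a):=\int_{\mathbb R}\big(\varphi(s)-e^a\varphi(s+\mu)\big)_+ds=\mathsf Q\Big(\frac a\mu-\frac\mu2\Big)-e^a\mathsf Q\Big(\frac a\mu+\frac\mu2\Big).$$
This function increases with $\mu$. The Gaussian mechanism is private if and only if $\Delta(c\lambda_{\max}^{1/2}(\mathcal O_{\Sigma,t}),\varepsilon)\le\delta$ [4]. We measure the slack in this condition by
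$$\mathsf I(\mu):=\max_{\eta\ge0}\frac{(1-e^{-\eta})\big(\delta-e^\eta\Delta(\mu,\varepsilon-2\eta)\big)}{1+e^\varepsilon}.\tag{4}$$
The maximum exists because the expression tends to $-\infty$ as $\eta\to\infty$. If $\Delta(\mu,\varepsilon)<\delta$, then $0<\mathsf I(\mu)<\delta/2$.

**Lemma 2.2.** It holds that $\Delta(\mu_0,\varepsilon)<\delta$. Moreover, $\mu_0\sim\varepsilon/\sqrt{2L}$ and $\ln(1/\mathsf I(\mu_0))\sim L$.

*Proof.* Let $a=\mathsf Q^{-1}(\delta)\sim\sqrt{2L}$. Then $\varepsilon/\mu_0-\mu_0/2=a$, which gives the first two claims. Take $\eta=\mu_0/(2a)\sim\varepsilon/(4L)$ and $a'=a-1/a$. For small $\delta$,
$$\Delta(\mu_0,\varepsilon-2\eta)=\int_{a'}^\infty\big(1-e^{-\mu_0(s-a')}\big)\varphi(s)\,ds\le\mu_0\mathsf Q(a')=o(\delta),$$
because $\mathsf Q(a')/\mathsf Q(a)\to e$. Hence $\mathsf I(\mu_0)$ lies between a constant multiple of $\delta/L$ and $\delta$. ∎

The next lemma shows that the slack pays for any modification of the Gaussian density that has small relative Fisher information in each direction. The modified density may be far from Gaussian in total variation.

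**Lemma 2.3.** Let $\Delta(\mu,\varepsilon)<\delta$. Let a random vector $\xi$ have density $\varphi P^2$, where $P$ is Lipschitz and compactly supported, and suppose that
$$\int\varphi\,(\partial_hP)^2\le\mathsf I(\mu)|h|^2\quad\text{for all }h.\tag{5}$$
Then $z\mapsto z+\xi$ is $(\varepsilon,\delta)$-differentially private for $\mathrm{Adj}_2^\mu$.

*Proof.* Fix $h$ with $0<|h|\le\mu$. Let $\bar P$ be the Gaussian average of $P$ along each line parallel to $h$. The Gaussian Poincaré inequality $\mathrm{Var}\,g(\mathcal G)\le\mathbb E\,g'(\mathcal G)^2$ for $\mathcal G\sim\mathcal N(0,1)$ [16] and Jensen's inequality give
$$\int\varphi(P-\bar P)^2\le\mathsf I(\mu),\qquad\int\varphi\bar P^2\le1.$$
Write $p(S)=\int_S\varphi P^2$ and $\bar p(S)=\int_S\varphi\bar P^2$. By the triangle inequality in $L^2$, $|\sqrt{p(S)}-\sqrt{\bar p(S)}|\le\sqrt{\mathsf I(\mu)}$. Let $\eta>0$ attain (4), and put $\iota=\mathsf I(\mu)/(1-e^{-\eta})$. Young's inequality yields, for every $S$,
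$$p(S)\le e^\eta\bar p(S)+\iota,\qquad\bar p(S)\le e^\eta p(S)+\iota.$$
On each line parallel to $h$, the measure $\bar p$ is a multiple of the standard Gaussian law. Its total mass is at most one, so
$$\bar p(S)\le e^{\varepsilon-2\eta}\bar p(S-h)+\Delta(\mu,\varepsilon-2\eta).$$
Combining the three inequalities gives
$$p(S)\le e^\varepsilon p(S-h)+e^\eta\Delta(\mu,\varepsilon-2\eta)+(1+e^\varepsilon)\iota=e^\varepsilon p(S-h)+\delta.\qquad∎$$

For $r\ge1$, define the taper
$$\rho(s):=\begin{cases}1,&|s|\le r,\\ \cos\big(\tfrac\pi2(|s|-r)\big),&r<|s|<r+1,\\ 0,&|s|\ge r+1.\end{cases}$$
The *tapered Gaussian noise* has density proportional to
$$\exp\big(-\tfrac12w^\top\Sigma^{-1}w\big)\prod_i\rho\big(w_i/\sqrt{\Sigma_{ii}}\big)^2.\tag{6}$$
Let $\beta\ge1$ be the maximum eigenvalue of the correlation matrix $(\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}})_{i,j}$.

**Theorem 2.4.** Let $t\ge0$, $\Sigma\succ0$ and $\mu>0$ satisfy
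$$c\lambda_{\max}^{1/2}(\mathcal O_{\Sigma,t})\le\mu,\qquad\Delta(\mu,\varepsilon)<\delta.\tag{7}$$
Let $W_t$ have the density (6) with $r\ge\sqrt{2\ln(\beta/\mathsf I(\mu))}$. Then:

1. the mechanism $O_tx_0+N_tU_t+W_t$ is $(\varepsilon,\delta)$-differentially private for $\mathrm{Adj}_2^c$;
2. $\mathbb EW_t=0$ and $\mathrm{Cov}(W_t)\preceq\Sigma$;
3. $|(W_t)_i|\le(r+1)\sqrt{\Sigma_{ii}}$ for all $i$, with probability one.

In particular, (3) implies (7) with $\mu=\mu_0$.

*Proof.* Item 3 is immediate, and the last claim follows from Lemma 2.2. The vector $\xi=\Sigma^{-1/2}W_t$ has density $\varphi P^2$, where
$$P(v)=Z^{-1}\prod_i\rho(a_i^\top v).$$
Here $Z$ is a normalizing constant, and $a_i^\top$ is the $i$th row of $\Sigma^{1/2}$ divided by $\sqrt{\Sigma_{ii}}$. Thus $|a_i|=1$ and $\sum_i(a_i^\top h)^2\le\beta|h|^2$.

Prékopa's theorem states that marginals of log-concave functions are log-concave [17]. Hence, for a unit vector $h$ and a bounded, even, log-concave function $H$, the function
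$$s\mapsto\int_{h^\perp}\varphi(v)H(v+sh)\,dv\tag{8}$$
is even and non-increasing in $|s|$. Since $\rho$ is even and log-concave, we may take $H=P^2$. The density of $h^\top\xi$ is then $\varphi(s)$ times a non-increasing function of $|s|$. Therefore $\mathbb E\,h^\top\xi=0$ and $\mathbb E(h^\top\xi)^2\le1$, which proves item 2.

Next, we verify (5) for a unit vector $h$. Inside the polytope $\{v:|a_i^\top v|<r+1\ \forall i\}$, the function $P$ is positive and has a Lipschitz gradient. It vanishes on the boundary, so $\int\partial_h(\varphi P\partial_hP)=0$. Using $P\partial_h^2P=(\partial_hP)^2+P^2\partial_h^2\ln P$, we obtain
$$2\int\varphi(\partial_hP)^2=-\int\varphi P^2\partial_h^2\ln P+\int\varphi\,(h^\top v)P\partial_hP.$$
By another integration by parts, the last term is $(\mathbb E(h^\top\xi)^2-1)/2\le0$. Also, $-(\ln\rho)''=\pi^2/(4\rho^2)$ on $r<|s|<r+1$. Consequently,
$$2\int\varphi(\partial_hP)^2\le\frac{\pi^2}4\sum_i(a_i^\top h)^2\int_{|s|>r}\varphi(s)m_i(s)\,ds,$$
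where $m_i$ is the function (8) for the direction $a_i$ and $H(v)=Z^{-2}\prod_{j\ne i}\rho(a_j^\top v)^2$.

By monotonicity of $m_i$, the last integral is at most $2\mathsf Q(r)m_i(r)$, while
$$1=\int\varphi\,m_i\rho^2\ge(1-2\mathsf Q(r))m_i(r).$$
Therefore
$$\int\varphi(\partial_hP)^2\le\frac{\pi^2}4\,\frac{\beta\,\mathsf Q(r)}{1-2\mathsf Q(r)}\le\beta e^{-r^2/2}\le\mathsf I(\mu).$$
The middle inequality uses $r\ge1$, for which $\mathsf Q(r)e^{r^2/2}<0.262$ and $1-2\mathsf Q(r)>0.68$.

Finally, adjacent data change $\Sigma^{-1/2}Y_t$ by at most $\mu$ in norm. Lemma 2.3 gives item 1. ∎

**Remark 2.5.** For fixed $\mu$, the horizon enters $r$ only through $\beta$. For diagonal $\Sigma$, we have $\beta=1$ and the noise entries are independent. For the covariance of a stationary process with bounded spectral density, $\beta$ is bounded uniformly in $t$. The only private Gaussian mechanisms not covered by (7) are those for which the exact condition holds with equality. ◁

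### B. Differential Privacy With Bounded Input Noise

For control, we need noise that is generated online and cannot be large at many consecutive instants. Fix $\mu$ with $\Delta(\mu,\varepsilon)<\delta$ and a memory parameter $M>1$. Set
$$\alpha=1-\frac1M,\qquad r=\max\Big\{2M-1,\ \sqrt M+\sqrt{2\ln(8M/\mathsf I(\mu))}\Big\}.$$
Starting from $\nu_0=0$, generate scalars $\xi_1,\xi_2,\dots$ as follows.

1. Draw $s\sim\mathcal N(0,1)$ and accept it with probability $\rho\big((\alpha\nu_{i-1}^2+s^2)^{1/2}\big)^2$. Repeat until a draw is accepted.
2. Set $\xi_i=s$ and $\nu_i=(\alpha\nu_{i-1}^2+\xi_i^2)^{1/2}$.

The input noise is $v_i:=(c/\mu)\xi_i$.

**Theorem 2.6.** For every $k$, the map $z\mapsto z+(v_1,\dots,v_k)$ is $(\varepsilon,\delta)$-differentially private for $\mathrm{Adj}_2^c$. With probability one,
$$\sum_{j\le i}\alpha^{i-j}v_j^2\le\bar v^2\quad\text{for all }i,\qquad\bar v:=\frac{c(r+1)}{\mu}.\tag{9}$$
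For $\mu=\mu_0$ and $M=1+L^{1/3}$,
$$\alpha\to1,\qquad\frac{\varepsilon\bar v}{cL}\to2.\tag{10}$$

*Proof.* The taper enforces $\nu_i\le r+1$, which is (9). Lemma 2.2 gives (10). Since $r+1\ge2M$, we have $\alpha(r+1)^2+1\le r^2$. Thus every draw with $|s|\le1$ is accepted, and the acceptance probability $Z_i^2$ at step $i$ exceeds $0.68$.

Regard $\nu_i(\xi)=(\sum_{j\le i}\alpha^{i-j}\xi_j^2)^{1/2}$ as a seminorm. The density of $(\xi_1,\dots,\xi_k)$ is $\varphi P^2$, where $P=\prod_iq_i$ and $q_i=\rho(\nu_i)/Z_i$. The function $P$ is Lipschitz on the compact convex set $\{\nu_i\le r+1\ \forall i\le k\}$ and vanishes on its boundary. We extend it by zero. With $X_i=\partial_hq_i/q_i$,
$$\int\varphi(\partial_hP)^2=\mathbb E\Big(\sum_iX_i\Big)^2.$$

Fix $\xi_1,\dots,\xi_{i-1}$, and view $q_i$ as a function of $\xi_i$. It is an even unit vector of $L^2(\varphi)$. Split $\partial_hq_i$ into the derivative in the past variables and the derivative in $\xi_i$. The first is the projection, orthogonal to $q_i$, of the corresponding derivative of $\rho(\nu_i)$ divided by $Z_i$. The second is odd, so it is also orthogonal to $q_i$. Hence the $X_i$ are martingale differences.

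The two derivatives of $\nu_i$ are bounded by $\sqrt\alpha\,\nu_{i-1}(h)$ and $|h_i|$. Moreover, $|\rho'(s)|\le(\pi/2)\mathbf 1\{|s|>r\}$. It follows that
$$\mathbb EX_i^2\le\frac{\pi^2\big(\sqrt\alpha\,\nu_{i-1}(h)+|h_i|\big)^2}{4\cdot0.68}\,\tau_i\le8\,\nu_i(h)^2\tau_i,$$
where $\tau_i=\mathbb P(\alpha\nu_{i-1}(\xi)^2+\mathcal G_i^2>r^2)$ and $\mathcal G_i\sim\mathcal N(0,1)$ is independent of the past.

The acceptance probability decreases with $|s|$. Therefore $\xi$ can be coupled successively with an i.i.d. standard Gaussian sequence $\mathcal G$ so that $|\xi_j|\le|\mathcal G_j|$. The function $\nu_i$ is 1-Lipschitz, and $\mathbb E\nu_i(\mathcal G)\le\sqrt M$. Gaussian concentration [16] gives
$$\tau_i\le\mathbb P(\nu_i(\mathcal G)>r)\le e^{-(r-\sqrt M)^2/2}\le\frac{\mathsf I(\mu)}{8M}.$$
Since $\sum_i\nu_i(h)^2\le M|h|^2$, condition (5) holds. Lemma 2.3 and scaling by $c/\mu$ complete the proof. ∎

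For a vector signal, we assign $v_1,v_2,\dots$ to its entries in chronological order.

## III. Privacy-Preserving Controllers

### A. Motivating Example

In this section, $d$ denotes the private input and $u$ denotes the published control input. Consider a household that hides its load with a battery, as in [18]. The deviation of the charge from its nominal value obeys
$$x(t+1)=ax(t)+u(t)-d(t),\qquad x(0)=0,\quad0<a<1,\tag{11}$$
where $d(t)\in[0,\bar d]$ is the load and $u(t)$ is the power recorded by the smart meter. Any bound on $|x|$ must hold forever, since the battery has finite capacity. We ask for the smallest bound compatible with privacy.

### B. Privacy and Robustness Requirements

Consider a plant and a cost
$$x(t+1)=f(x(t),u(t),d(t)),\qquad\ell_t:=\ell(x(t),u(t),d(t)),\tag{12}$$
with a public initial state $x_0\in\mathcal X$.

**Assumption 3.1.** The sets $\mathcal X$, $\mathcal U$ and $\mathcal D$ are nonempty compact subsets of Euclidean spaces, and $\mathcal D$ is convex. The maps $f:\mathcal X\times\mathcal U\times\mathcal D\to\mathcal X$ and $\ell:\mathcal X\times\mathcal U\times\mathcal D\to\mathbb R$ are continuous. There is a sequence $\omega(t)\to0$ such that any two solutions starting in $\mathcal X$ with the same inputs satisfy $|x(t)-x'(t)|\le\omega(t)$. ◁

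The cost need not be convex, and $\mathcal U$ may be finite. The assumption implies the following fading-memory property (cf. [19]).

**(F)** For every $\eta>0$, there are $T$ and $\zeta>0$ with the following property. Take two solutions and times $t,t'\ge T$. If $|u(t-s)-u'(t'-s)|\le\zeta$ and $|d(t-s)-d'(t'-s)|\le\zeta$ for $s=0,\dots,T$, then $|\ell_t-\ell'_{t'}|\le\eta$.

Indeed, $\ell_t$ is a uniformly continuous function of $x(t-T)$ and the last $T+1$ inputs. Its oscillation in $x(t-T)$ is at most $\eta/2$ for large $T$.

A *controller* $\kappa$ produces $u(t)\in\mathcal U$ as a measurable function of $d(0),\dots,d(t)$ and a random seed. It may be nonlinear and time-varying, with unlimited memory. It is *private* if the map from $(d(0),\dots,d(t))\in\mathcal D^{t+1}$ to $(u(0),\dots,u(t))$ satisfies (2) for every $t$. The least ultimate peak cost under privacy is
$$J(c,\varepsilon,\delta):=\inf_{\kappa\text{ private}}\ \sup_d\ \operatorname*{ess\,sup}\ \limsup_{t\to\infty}\ell_t,$$
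where the essential supremum is over the seed.

We compare this with a problem that involves no randomness. A deterministic controller receives a corrupted signal $\tilde d$, while the plant is driven by $d$. Define
$$V(R):=\inf_{\kappa\text{ deterministic}}\ \limsup_{t\to\infty}\ \sup\big\{\ell_t:\ u=\kappa(\tilde d),\ |d-\tilde d|\le R\big\},$$
where $d$ and $\tilde d$ range over sequences in $\mathcal D$.

The function $V$ is non-decreasing and continuous. To see continuity, let $0<R'-R\le\zeta$ and $|d-\tilde d|\le R'$. The signal $\tilde d+(R/R')(d-\tilde d)$ is within $R$ of $\tilde d$ and within $\zeta$ of $d$. Hence (F) gives $V(R')\le V(R)+\eta$.

**Theorem 3.2.** Under Assumption 3.1, for every $\varepsilon>0$ and $b>0$,
$$\lim_{\delta\to0}J\Big(\frac{b\,\varepsilon}{\ln(1/\delta)},\varepsilon,\delta\Big)=V(2b).$$

The next two subsections prove the upper and lower bounds. In both, $c=b\varepsilon/L$.

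### C. Controller Design

*Proof of the upper bound.* Fix $R>2b$ and $\eta>0$, and take $T$ from (F). Choose a deterministic controller $\kappa$ whose worst-case cost at radius $R$ is at most $V(R)+\eta$ for all $t\ge t_0$. Let $v$ be the noise in (10), and let $\Pi_{\mathcal D}$ be the Euclidean projection onto $\mathcal D$. Use the controller
$$\tilde d(t)=\Pi_{\mathcal D}\big(d(t)+v(t)\big),\qquad u=\kappa(\tilde d).\tag{13}$$
It is a causal post-processing of $d+v$, so it is private by Theorem 2.6.

By (9) and (10), for small $\delta$, every window of $T+1$ samples of $v$ has norm at most $R$. The same holds for $\tilde d-d$, because the projection is non-expansive.

Fix $t\ge\max\{t_0,T\}$. Let $\hat d$ equal $d$ on $[t-T,t]$ and $\tilde d$ elsewhere. Then $|\hat d-\tilde d|\le R$, so the cost at time $t$ under $(u,\hat d)$ is at most $V(R)+\eta$. By (F), the actual cost is at most $V(R)+2\eta$. Letting $\eta\to0$ and $R\to2b$ gives $\limsup J\le V(2b)$. ∎

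### D. Optimality Among All Controllers

We extract a deterministic robust controller from the responses that a private controller gives most often.

*Proof of the lower bound.* Suppose that, along a sequence $\delta\to0$, there are private controllers with ultimate peak cost at most $J_0$. Fix $R<2b$ and $\eta>0$. By continuity of $V$, it suffices to show that $V(R)\le J_0+3\eta$.

**Step 1: Reduction to finite blocks.** Take $T$ and $\zeta$ from (F), and decrease $\zeta$ so that $R+2\zeta\sqrt{T+1}<2b$. Choose finite $\zeta$-nets $\mathcal D_0\subset\mathcal D$ and $\mathcal U_0\subset\mathcal U$, with measurable nearest-point quantizers.

For $N>T$, call $(z,o)\in\mathcal D_0^N\times\mathcal U_0^N$ *safe* if the solution from $x_0$ with inputs $d=z$ and $u=o$ satisfies $\ell_t\le J_0+2\eta$ for $T\le t<N$. Call a causal map $\kappa_N:\mathcal D_0^N\to\mathcal U_0^N$ *good* if $(z,\kappa_N(\tilde z))$ is safe whenever $|z-\tilde z|<2b$.

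Assume for the moment that a good map exists for every $N$. There are finitely many for each $N$. Their truncations are good, because $z$ and $\tilde z$ can be extended by a common symbol. By König's lemma, there is a causal map on infinite sequences all of whose truncations are good.

Apply this map to the quantization $\tilde z$ of $\tilde d$. Let $|d-\tilde d|\le R$ and $t\ge T$. Let $z$ be the quantization of $d$ on $[t-T,t]$, and let $z=\tilde z$ elsewhere. Then $|z-\tilde z|<2b$. Goodness and (F) give $\ell_t\le J_0+3\eta$, as required.

It remains to find a good map for a fixed $N$.

**Step 2: Empirical responses.** Let $\mathcal Z\subset\mathcal D^N$ be the countable set of points $(1-s)\tilde z+sz$, where $z,\tilde z\in\mathcal D_0^N$ and $s\in[0,1]$ is rational. Fix a strictly positive probability mass function $p$ on $\mathcal Z$.

Drive the private controller and the plant by the concatenation of i.i.d. blocks $Z_1,Z_2,\dots$ with law $p$, independent of the seed. Let $O_i\in\mathcal U_0^N$ be the quantized control during block $i$, and define
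$$F(z,o):=\frac1K\#\{i\le K:\ Z_i=z,\ O_i=o\}.$$
We choose $K=K(\delta)\ge\delta^{-2}$ so that each of the following events has probability tending to one.

*(a) For every unsafe pair, $F(z,o)\le\delta$.*

If $(Z_i,O_i)$ is an unsafe pair, then by (F) the actual cost exceeds $J_0+\eta$ during block $i$. By the cost bound and Fubini's theorem, this happens only finitely often almost surely. It suffices to take $K$ large enough for each $\delta$.

*(b) There is a causal map $\kappa_N$ such that $F(z,\kappa_N(z))\ge p(z)/(2(\#\mathcal U_0)^N)$ for all $z\in\mathcal D_0^N$.*

Use $F$ also for frequencies of prefixes. Condition on the seed, the earlier blocks and the first $j$ input symbols of a block. By causality, this determines the first $j$ controls of the block. The next input symbol has its conditional law under $p$. Therefore
$$F(z_{\le j+1},o_{\le j})-p(z_{j+1}\mid z_{\le j})\,F(z_{\le j},o_{\le j})$$
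is an average of $K$ uncorrelated, centered variables bounded by one. These finitely many differences tend to zero in probability.

Define $\kappa_N$ recursively by choosing $o_{j+1}$ to maximize $F(z_{\le j+1},o_{\le j+1})$, with a fixed rule for ties. Each choice retains at least a fraction $1/\#\mathcal U_0$ of $F(z_{\le j+1},o_{\le j})$. This proves (b).

*(c) Fix $o\in\mathcal U_0^N$, $k\ge1$, and tuples $\mathbf z=(z^1,\dots,z^k)$ and $\mathbf w=(w^1,\dots,w^k)$ in $\mathcal Z^k$. Then*
$$\Gamma:=\theta\prod_{j=1}^k\frac{F(z^j,o)}{p(z^j)}-\prod_{j=1}^k\frac{F(w^j,o)}{p(w^j)}\le L\delta,\qquad\theta:=e^{-\varepsilon}\delta^{|\mathbf z-\mathbf w|/b}.\tag{14}$$

In the proof of (c), implied constants do not depend on $\delta$, $K$ or the controller. Let $\mathcal M$ be the private map from $Z=(Z_i)_{i\le K}$ to $O=(O_i)_{i\le K}$. Take data $Z'$ and $Z''$ at distance $|\mathbf z-\mathbf w|$. The segment between them stays in the convex data set, and it can be traversed in at most $1+|\mathbf z-\mathbf w|/c$ adjacent steps. Iterating (2) gives
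$$\theta\,\mathbb E\,g(\mathcal M(Z'))\le\mathbb E\,g(\mathcal M(Z''))+\frac{\delta}{e^\varepsilon-1}\tag{15}$$
for every function $g$ with values in $[0,1]$.

Put $\chi(Z,O)=\min\{1,\Gamma_+/\delta\}$. For $\mathbf i\in\{1,\dots,K\}^k$, put
$$A_{\mathbf i}(\mathbf z)=\prod_{j=1}^k\frac{\mathbf 1\{Z_{i_j}=z^j,\ O_{i_j}=o\}}{p(z^j)}.$$
Then $\Gamma$ is the average over $\mathbf i$ of $\theta A_{\mathbf i}(\mathbf z)-A_{\mathbf i}(\mathbf w)$.

Suppose that the indices $i_j$ are distinct. Let $Z'$ and $Z''$ be obtained from $Z$ by overwriting these blocks with $\mathbf z$ and $\mathbf w$, respectively. Since the blocks are independent,
$$\mathbb E[\chi A_{\mathbf i}(\mathbf z)]=\mathbb E\Big[\chi(Z',\mathcal M(Z'))\prod_j\mathbf 1\{\mathcal M(Z')_{i_j}=o\}\Big].$$
The same formula holds for $\mathbf w$ and $Z''$.

Conditionally on $Z$, use (15) to replace $\mathcal M(Z')$ by $\mathcal M(Z'')$. Then replace the first argument of $\chi$ by $Z''$. The second replacement changes each frequency by at most $k/K$, so it changes $\chi$ by $O(1/(K\delta))=O(\delta)$. Hence
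$$\mathbb E\big[\chi\,(\theta A_{\mathbf i}(\mathbf z)-A_{\mathbf i}(\mathbf w))\big]\le O(\delta).$$
Tuples with a repeated index form a fraction $O(1/K)$ of all tuples, and their terms are bounded. Averaging gives $\mathbb E[\chi\Gamma]\le O(\delta)$. Since $\Gamma_+\le\chi\Gamma+\delta$, we obtain $\mathbb E\Gamma_+=O(\delta)$. Markov's inequality proves (c).

**Step 3: Passage to the limit.** There are countably many events in (a)–(c). By a diagonal choice, we select one outcome for each $\delta$ so that each event holds for all sufficiently small $\delta$ in the sequence. Pass to a subsequence on which $\kappa_N$ is constant and all the limits
$$\psi_o(z):=\lim\min\{1,-L^{-1}\ln F(z,o)\}\in[0,1]$$
exist. Taking logarithms in (14) and dividing by $L$ yields
$$\min\Big\{1,\sum_j\psi_o(w^j)\Big\}\le\min\Big\{1,\sum_j\psi_o(z^j)\Big\}+\frac{|\mathbf z-\mathbf w|}{b}\tag{16}$$
for all $k$ and all $\mathbf z,\mathbf w\in\mathcal Z^k$.

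Let $o=\kappa_N(\tilde z)$, and suppose that $(z,o)$ is unsafe. By (b), $\psi_o(\tilde z)=0$, and by (a), $\psi_o(z)=1$. Parametrize the segment from $\tilde z$ to $z$ by arc length divided by $b$. By (16), $\psi_o$ extends continuously from the rational points of the segment to $[0,|z-\tilde z|/b]$. The extension satisfies the hypotheses of Lemma A in the Appendix, so $|z-\tilde z|\ge2b$. Thus $\kappa_N$ is good. ∎

**Remark 3.3.** The lower bound also covers output feedback, since a well-posed feedback loop makes $u$ a causal function of $d$ and the seed. The design (13) requires $d$ to be measured or causally reconstructed. ◁

## IV. Examples

### A. Stable Linear Systems

Let $A$ in (1) be Schur stable. Let $G_j$ be the transfer function to the $j$th output, with impulse response $g_j(0),g_j(1),\dots$, so that $\|G_j\|_{H_2}^2=\sum_l|g_j(l)|^2$. Define
$$E_j:=\inf\ \sup_{x_0,u}\ \operatorname*{ess\,sup}\ \limsup_{t\to\infty}|\hat y_j(t)-y_j(t)|.$$
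The infimum is over all causal randomized releases $\hat y_j$ that are $(\varepsilon,\delta)$-differentially private for $\mathrm{Adj}_2^c$ at every time.

**Corollary 4.1.** For fixed $\varepsilon$ and $\delta\to0$,
$$E_j=(2+o(1))\,\frac{c\,\|G_j\|_{H_2}}{\varepsilon}\ln\frac1\delta.$$
Adding the noise in (10) to $x_0,u(0),u(1),\dots$ attains this for all $j$ simultaneously.

*Proof.* Let $C_j$ be the $j$th row of $C$. By (9) and the Cauchy–Schwarz inequality, the squared error at time $t$ is at most
$$\bar v^2\Big(\sum_{l\ge0}\alpha^{-(l+1)m}|g_j(l)|^2+\alpha^{-(t+1)m-n}|C_jA^t|^2\Big).$$
For $\alpha$ close to one, the second term vanishes as $t\to\infty$. The sum tends to $\|G_j\|_{H_2}^2$ as $\alpha\to1$. Together with (10), this gives the upper bound.

For the lower bound, $E_j$ is proportional to $c$ by linearity, so let $c=\varepsilon/L$. Fix $x_0=0$, and restrict the private input to the ball $\mathcal D$ of radius 2. Let $\mathcal X$ be the closure of the reachable set. Let $\mathcal U$ be a compact interval containing all values of $y_j$. Projecting $\hat y_j$ onto $\mathcal U$ preserves privacy and does not increase the error.

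Apply Theorem 3.2 with $b=1$, control $\hat y_j$ and cost $|\hat y_j-y_j|$. Take $\tilde d=0$, and let $d$ be either sign of the time-reversed impulse response on $[0,t]$, scaled to norm 2. This shows that $V(2)\ge2\|G_j\|_{H_2}$. ∎

For a non-asymptotic comparison, let $\varepsilon=1$ and $\delta=0.01$, with $x_0$ public. Let $\gamma$ be the $H_\infty$-norm of (1). Over an unlimited horizon, condition (3) prescribes i.i.d. Gaussian noise with standard deviation about $2.52c\gamma$.

In Theorem 2.4, take $\mu=1/2$ and $\Sigma=(2c\gamma)^2I$. The choice $\eta=0.02$ in (4) gives $\mathsf I(\mu)>8\times10^{-6}$, so $r=4.9$ is admissible. The resulting i.i.d. noise has standard deviation at most $2c\gamma$ and never exceeds $11.8c\gamma$ in magnitude. At a sampling period of 1 ms, each channel of the Gaussian noise exceeds that level about once every six minutes.

### B. Battery Sizing

We return to (11), with $\ell=|x|$ and $\mathcal U=[-\bar d/(1-a),\bar d/(1-a)]$. Assumption 3.1 holds on a sufficiently large interval $\mathcal X$, and
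$$V(R)=\max\Big\{\sum_{k\ge0}a^ks_k:\ \sum_{k\ge0}s_k^2\le R^2,\ |s_k|\le\bar d/2\Big\}.$$

For the lower bound, take $\tilde d\equiv\bar d/2$ and $d(t-1-k)=\bar d/2\pm s_k$. For the upper bound, consider the interval of values of $\sum_{k<t}a^kd(t-1-k)$ that are consistent with $\tilde d$. Half the difference of two consistent loads satisfies the displayed constraints, so the half-length of this interval is at most the displayed maximum. If $\bar y(t)$ is its midpoint, the control $u(t)=\bar y(t+1)-a\bar y(t)$ attains the bound.

By Theorem 3.2, the least ultimate bound on $|x|$ under privacy tends to $V(2b)$ as $\delta\to0$ with $b=cL/\varepsilon$ fixed. For small $b$, this value is $2b/\sqrt{1-a^2}$.

## V. Conclusion

We have shown that the Gramian condition of [1], and more generally the strict form of the exact Gaussian condition, suffices for privacy with bounded noise. For plants satisfying Assumption 3.1 with a measured private input, we have reduced the joint design of controller and noise to deterministic robust control at radius $2c\ln(1/\delta)/\varepsilon$.

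The noise constructions hold for every $\varepsilon>0$ and $0<\delta<1/2$. The optimality statements are limits as $\delta\to0$, and we have not proved a rate. Unstable plants and the computation of $V$ for general nonlinear plants remain for future work.

## Appendix

The following lemma supplies the factor 2 in the lower bound.

**Lemma A.** Let $\psi:[0,a]\to[0,1]$ satisfy $\psi(0)=0$ and $\psi(a)=1$. Suppose that, for every $k$, the function $\min\{1,\sum_{j=1}^k\psi(y_j)\}$ is 1-Lipschitz on $[0,a]^k$ in the Euclidean norm. Then $a\ge2$.

*Proof.* For $s\in(0,1)$, let $y(s)$ be the first point at which $\psi=s$. The function $y$ is increasing, so it is differentiable almost everywhere and $\int_0^1y'\le a$.

Since $\psi$ is Lipschitz, it maps its null set of non-differentiability points to a null set. Thus $g(s):=\psi'(y(s))^2$ is defined almost everywhere. The chain rule gives $g>0$ and $y'=g^{-1/2}$ almost everywhere, and hence
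$$\int_0^1g^{-1/2}\le a.$$
The Lipschitz hypothesis bounds the gradient at $(y(s_1),\dots,y(s_k))$. Therefore $\sum_jg(s_j)\le1$ whenever these values are defined and $\sum_js_j<1$.

Fix $\sigma\in(0,1)$. Using $N$ copies of each of $s$ and $\sigma/N-s$, we obtain
$$g(s)+g(\sigma/N-s)\le1/N\quad\text{for almost every }s\in(0,\sigma/N).\tag{17}$$
Put $H(w)=\int_0^w(g(s)-s/\sigma)\,ds$. For $w\in(0,\sigma]$, choose a power of two $N$ with $\sigma/(2N)<w\le\sigma/N$, and set $w'=\sigma/N-w$. Integrating (17) over $[w',w]$ gives $H(w)\le H(w')$. When this step is repeated, $N$ at least doubles, so the arguments reach or tend to zero. Hence $H\le0$ on $[0,\sigma]$.

On $(0,\sigma)$, the function $s^{-3/2}$ is a positive mixture of indicators of intervals $(0,w)$ with $w\le\sigma$. Tonelli's theorem therefore gives
$$\int_0^\sigma g(s)s^{-3/2}ds\le\frac1\sigma\int_0^\sigma s^{-1/2}ds=\frac2{\sqrt\sigma}.$$
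By Hölder's inequality,
$$2\sqrt\sigma=\int_0^\sigma\big(g^{-1/2}\big)^{2/3}\big(g\,s^{-3/2}\big)^{1/3}ds\le a^{2/3}\Big(\frac2{\sqrt\sigma}\Big)^{1/3}.$$
Thus $a\ge2\sigma$. Letting $\sigma\to1$ completes the proof. ∎
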